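# Range related semantics of finitary argumentation frameworks: a one-pass existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Zhu and Zhang proved that every finitary argumentation framework has a graded stage extension and a graded range related admissible set. They also proved that it has a graded semi-stable (or range related stable) extension whenever it has a complete (resp. stable) one. This paper derives these results from a single greedy recursion along a well-order. The proof uses no compactness theorem, no ultrafilter and no upper bounds of chains. For finitary frameworks, it applies to every nonempty family of extensions in which non-membership can be detected on a finite set of arguments. We show that these are exactly the nonempty families closed under reduced meets modulo ultrafilters. A short induction on formulas, without ultraproducts, shows that every $FS(\Omega)$-definable semantics has this property on the frameworks in $\Omega$. The abstract forms of the theorem follow with their original hypotheses.

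## 1. Introduction

In Dung's theory [6], a semantics selects the acceptable sets of arguments of an abstract argumentation framework (AAF). The range of a set consists of its members and the arguments it attacks. Stage and semi-stable semantics [10, 3] select the conflict-free sets and the complete extensions, respectively, whose range is maximal. An infinite AAF need not have such extensions [4, 2].

Caminada and Verheij [4] conjectured that a semi-stable extension exists if the AAF is finitary, that is, if each argument has finitely many attackers. Weydert [12] proved this using first-order logic. Baumann and Spanring [2] gave a proof by transfinite induction that also covers stage semantics. Tan, Zhu and Zhang [9] extended the theorem to the graded semantics of Grossi and Modgil [7] and to two classes of abstract semantics. They apply Zorn's lemma to ranges, bound each chain by a limit along an ultrafilter, and handle definable semantics with ultraproducts.

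The work closest to ours is a later proof for non-graded stage semantics by Andrews and San Mauro [1, Appendix E]. It makes two passes. The first chooses the range recursively along a specially constructed well-order. The second obtains an extension with that range from a propositional theory, by compactness.

**Paper contribution and related work.** We reprove the existence theorem of [9] in its concrete and abstract forms.

- **(I)** For finitary AAFs, one recursion produces both the maximal range and an extension that attains it (Theorem 1). The concrete existence theorem [9, Theorem 4] follows at once (Theorem 2). The only set-theoretic tool is recursion along a well-order.
- **(II)** The hypothesis of Theorem 1, called locality, is equivalent to closure under reduced meets (Proposition 1). This gives [9, Theorems 2 and 3]. It also answers a question in [9] about non-finitary AAFs (Example 2).
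- **(III)** An $FS(\Omega)$-definable semantics is local on $\Omega$, because each permitted existential quantifier amounts to a finite union (Lemma 4). This gives [9, Theorems 19 and 20].

The idea of choosing the range first, along a well-order, appears in [1]. Our simplification is to let the same recursion continue and choose the extension as well, testing every decision against actual extensions. The second pass then disappears, together with its propositional theory and the special well-order.

The recursion itself is of the classical Lindenbaum type, and is related to the proof of Tychonoff's theorem by well-ordering [8, §37]. In topological terms, our local families are the closed subsets of a power of $\{0,1\}$, and Proposition 1 is the usual description of closed sets by ultrafilter limits. Theorem 1 could also be deduced from Tychonoff's theorem and the existence of maximal elements in compact ordered spaces [11]. We use neither.

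**Paper overview.** Section 2 fixes the definitions. Section 3 contains the whole proof of the concrete theorem. Section 4 treats abstract semantics, and Section 5 compares the proofs.

## 2. Preliminaries

**Definition 1** ([6]). An AAF is a pair $F=\langle A,\to\rangle$, where $A\neq\emptyset$ and ${\to}\subseteq A\times A$. Write $a^-=\{b\in A\mid b\to a\}$. The AAF is *finitary* if every $a^-$ is finite.

Throughout, $\ell,m,n,\eta$ are arbitrary positive integers, and $A$ may have any cardinality.

**Definition 2** ([7]). For $E\subseteq A$ and $k\ge1$, put
$$N_k(E)=\{a\in A\mid |a^-\cap E|<k\},\qquad D^m_n(E)=N_m(N_n(E)).$$
The graded semantics are defined as follows.

- Self-defended: $E\in \mathit{Def}^{mn}(F)$ iff $E\subseteq D^m_n(E)$.
- Conflict-free: $E\in\varepsilon^{\ell}_{cf}(F)$ iff $E\subseteq N_\ell(E)$.
- Admissible: $E\in\varepsilon^{\ell mn}_{ad}(F)$ iff $E\subseteq N_\ell(E)$ and $E\subseteq D^m_n(E)$.
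- Complete: $E\in\varepsilon^{\ell mn}_{co}(F)$ iff $E\subseteq N_\ell(E)$ and $E=D^m_n(E)$.
- Stable: $E\in\varepsilon^{\ell mn}_{stb}(F)$ iff $E=N_n(E)=N_m(E)\subseteq N_\ell(E)$.
- Grounded: $E\in\varepsilon^{\ell mn}_{gr}(F)$ iff $E$ is the least member of $\varepsilon^{\ell mn}_{co}(F)$.

Each $N_k$ reverses inclusions, so $D^m_n$ preserves them. Also, $N_j(E)\subseteq N_k(E)$ for $j\le k$.

**Definition 3** ([9]). The *range* of $E\subseteq A$ is
$$R(E)=E\cup\{a\in A\mid |a^-\cap E|\ge\eta\}.$$
A member $E$ of a family $\Xi\subseteq\wp(A)$ is *range-maximal* if no $Y\in\Xi$ satisfies $R(E)\subsetneq R(Y)$.

A semantics $\varepsilon_\sigma$ assigns to each AAF $F$ a family $\varepsilon_\sigma(F)\subseteq\wp(A)$. Its *range related semantics* $\varepsilon^\eta_{rr\sigma}$ assigns to $F$ the range-maximal members of $\varepsilon_\sigma(F)$. For $\sigma=cf,ad,co,stb$, this gives respectively

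- the stage semantics $\varepsilon^{\ell\eta}_{stg}$,
- the range related admissible semantics $\varepsilon^{\ell mn\eta}_{rra}$,
- the semi-stable semantics $\varepsilon^{\ell mn\eta}_{ss}$,
- the range related stable semantics $\varepsilon^{\ell mn\eta}_{rrs}$.

The non-graded notions are the case $\ell=m=n=\eta=1$.

## 3. Graded range related semantics and local families

### 3.1. Basic concepts and properties

Two sets $X$ and $E$ *agree on* $W$ if $X\cap W=E\cap W$.

**Definition 4.** A family $\Xi\subseteq\wp(A)$ is *local* if it contains every $E\subseteq A$ with the following property: on each finite $W\subseteq A$, the set $E$ agrees with some member of $\Xi$.

**Lemma 1.** *If $F$ is finitary, then $\mathit{Def}^{mn}(F)$, $\varepsilon^\ell_{cf}(F)$, $\varepsilon^{\ell mn}_{ad}(F)$, $\varepsilon^{\ell mn}_{co}(F)$ and $\varepsilon^{\ell mn}_{stb}(F)$ are local.*

*Proof.* The set $W_a=\{a\}\cup a^-\cup\bigcup_{b\in a^-}b^-$ is finite. Whether $a$ belongs to $E$, to $N_k(E)$ or to $D^m_n(E)$ depends only on $E\cap W_a$. Each of the five families is defined by inclusions among these sets. If $E$ agrees on $W_a$ with a member of the family, then the inclusions hold for $E$ at the argument $a$. If this is so for every $a$, then $E$ belongs to the family. ∎

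### 3.2. Universal definability in one pass

**Theorem 1.** *Let $F$ be finitary. Every nonempty local family $\Xi\subseteq\wp(A)$ has a range-maximal member.*

*Proof.* For each $a\in A$, introduce two *demands* on an unknown set $X$:
$$r_a:\ a\in R(X),\qquad\qquad s_a:\ a\in X.$$
Well-order the demands so that every $r_a$ precedes every $s_b$, and decide them in this order by the following rule.

> *Refuse* a demand $d$ if there is a finite set $B_d$ of earlier granted demands such that no member of $\Xi$ meets all of $B_d\cup\{d\}$. Otherwise *grant* $d$.

Every finite set of granted demands is met by some member of $\Xi$. For the empty set this holds because $\Xi\ne\emptyset$, and for any other because its last demand was not refused. Put
$$E=\{a\in A\mid s_a\text{ is granted}\}.$$

Let $W\subseteq A$ be finite. Take $X\in\Xi$ meeting the granted demands among $r_a,s_a$ for $a\in W$, and the demands in $B_{s_a}$ for $a\in W\setminus E$. This is possible, since these are finitely many granted demands. Then $X$ contains $W\cap E$ and, by the rule, omits $W\setminus E$. So $X$ agrees with $E$ on $W$. As $W$ was arbitrary and $\Xi$ is local, $E\in\Xi$.

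If $r_a$ is granted, apply the preceding paragraph to the finite set $W=\{a\}\cup a^-$. The resulting $X$ has $a\in R(X)$ and agrees with $E$ on $W$, so $a\in R(E)$. Thus $E$ meets every granted $r$-demand.

Finally, let $Y\in\Xi$ and $R(E)\subseteq R(Y)$. Then $Y$ also meets every granted $r$-demand. It meets no refused $r_a$, because $B_{r_a}$ consists of granted $r$-demands. Hence $a\in R(Y)$ implies that $r_a$ is granted, and so $a\in R(E)$. Therefore $R(Y)=R(E)$. ∎

**Example 1.** Let all parameters be $1$ and $A=\{a,b,c\}$, with attacks $a\to b$, $b\to a$, $b\to c$ and $c\to c$. The conflict-free sets are $\emptyset$, $\{a\}$ and $\{b\}$. All three $r$-demands are granted, since $R(\{b\})=A$. Then $s_a$ is refused with $B_{s_a}=\{r_c\}$, and the recursion returns the stage extension $\{b\}$. Had $s_a$ come first, it would have returned $\{a\}$, whose range is not maximal. This is why the $r$-demands must come first.

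The concrete existence theorem now follows.

**Theorem 2** ([9, Theorem 4]). *Let $F$ be finitary.*

*a. $\varepsilon^{\ell\eta}_{stg}(F)\neq\emptyset$ and $\varepsilon^{\ell mn\eta}_{rra}(F)\neq\emptyset$.*

*b. If $\varepsilon^{\ell mn}_{co}(F)\ne\emptyset$, then $\varepsilon^{\ell mn\eta}_{ss}(F)\ne\emptyset$.*

*c. If $\varepsilon^{\ell mn}_{stb}(F)\ne\emptyset$, then $\varepsilon^{\ell mn\eta}_{rrs}(F)\ne\emptyset$.*

*Proof.* Apply Theorem 1 to the families in Lemma 1. For (a), note that $\emptyset$ is conflict-free and admissible. ∎

The hypothesis of (b) is automatic when $\ell,n\ge m$. In [9] this is deduced from a graded fundamental lemma. The part needed here takes two applications of $N_m$.

**Lemma 2.** *In any AAF, if $m\le n$ and $X\subseteq N_m(X)$, then $D^m_n(X)\subseteq N_m(D^m_n(X))$.*

*Proof.* Applying $N_m$ to $X\subseteq N_n(X)$ gives $D^m_n(X)\subseteq N_m(X)\subseteq N_n(X)$. Applying $N_m$ to $D^m_n(X)\subseteq N_n(X)$ gives the claim. ∎

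**Corollary 1** ([9, Corollary 19]). *If $F$ is finitary, $\ell\ge m$ and $n\ge m$, then $\varepsilon^{\ell mn\eta}_{ss}(F)\neq\emptyset$.*

*Proof.* Put $G_0=\emptyset$, $G_{k+1}=D^m_n(G_k)$ and $G=\bigcup_{k<\omega}G_k$. The sequence increases, and $G_k\subseteq N_m(G_k)$ by Lemma 2.

Fix $a\in A$. For all large $k$, the set $G_k$ agrees with $G$ on the finite set $W_a$ from Lemma 1. For such $k$,
$$a\in D^m_n(G)\iff a\in G_{k+1}\iff a\in G.$$
Moreover, $a\in G$ implies $a\in G_k\subseteq N_m(G_k)$, whence $a\in N_m(G)\subseteq N_\ell(G)$. So $G$ is complete, and Theorem 2(b) applies. ∎

## 4. Extension-based abstract semantics

The abstract theorems of [9] assume either closure under reduced meets or definability in a fragment of first-order logic. We show that each assumption implies locality.

### 4.1. Reduced meets modulo ultrafilters

**Definition 5** ([9]). Let $U$ be an ultrafilter over a nonempty set $I$, and let $X_i\subseteq A$ for $i\in I$. Their *reduced meet* is
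$$\textstyle\bigcap_U X_i=\{a\in A\mid \{i\in I\mid a\in X_i\}\in U\}.$$
A family $\Xi$ is *closed under reduced meets* if $\bigcap_U X_i\in\Xi$ for all such $I$ and $U$ and all $X_i\in\Xi$.

To use a hypothesis about ultrafilters, we need the ultrafilter theorem: every collection of subsets of a nonempty set $I$ with the finite intersection property is contained in an ultrafilter over $I$ [5, §4.1]. It is used only in the second half of the next proof.

**Proposition 1.** *A family $\Xi\subseteq\wp(A)$ is local iff it is closed under reduced meets.*

*Proof.* Let $\Xi$ be local and let $E=\bigcap_U X_i$ with all $X_i\in\Xi$. For each $a$, the set $\{i\mid a\in X_i\Leftrightarrow a\in E\}$ belongs to $U$. Finitely many members of $U$ have a common element, so on each finite set some $X_i$ agrees with $E$. Hence $E\in\Xi$.

Conversely, let $\Xi$ be closed under reduced meets. Suppose that, for each finite $W\subseteq A$, some $X_W\in\Xi$ agrees with $E$ on $W$. Let $I$ be the set of finite subsets of $A$. The sets $I_a=\{W\in I\mid a\in W\}$ have the finite intersection property, so they all belong to one ultrafilter $U$. The set $\{W\mid a\in X_W\}$ contains $I_a$ if $a\in E$, and is disjoint from $I_a$ otherwise. Hence $E=\bigcap_U X_W\in\Xi$. ∎

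**Theorem 3** ([9, Theorems 2 and 3]). *Let $F$ be finitary.*

*a. If $\varepsilon_\sigma(F)$ is closed under reduced meets, then $\varepsilon_\sigma(F)\ne\emptyset$ iff $\varepsilon^\eta_{rr\sigma}(F)\neq\emptyset$.*

*b. All six families in Definition 2 are closed under reduced meets. For $\varepsilon^\ell_{cf}(F)$ and $\varepsilon^{\ell mn}_{gr}(F)$, this holds even if $F$ is not finitary.*

*Proof.* Clause (a) follows from Proposition 1 and Theorem 1.

For (b), by Proposition 1 and Lemma 1, it remains to show that $\varepsilon^{\ell mn}_{gr}(F)$ and $\varepsilon^\ell_{cf}(F)$ are local for arbitrary $F$. The first has at most one member, so it is local. If $E\notin\varepsilon^\ell_{cf}(F)$, let $W\subseteq E$ consist of an argument and $\ell$ of its attackers. No conflict-free set agrees with $E$ on $W$. ∎

Section 8 of [9] leaves open whether (b) needs finitariness for self-defended sets, admissible sets and complete extensions. It does.

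**Example 2.** Let $\ell=m=n=1$ and $A=\{a,b\}\cup\{c_i\mid i<\omega\}$. The attacks are $b\to a$, $c_i\to b$, and $c_i\to c_j$ for $i\ne j$. Each $E_i=\{a,c_i\}$ satisfies $E_i=N_1(E_i)$, so it is complete, admissible and self-defended. On any finite set, $\{a\}$ agrees with some $E_i$. But $\{a\}$ is not self-defended, since it does not attack $b$. So none of the three families is local, and by Proposition 1 none is closed under reduced meets.

### 4.2. The first order language $FS(\Omega)$

Consider first-order formulas with equality, a binary symbol $\mathit{Att}$ and a unary symbol $P$. In the structure $\langle A,\to,E\rangle$, these symbols denote $\to$ and $E$. For a fixed AAF $F$ and an assignment $\rho$ of arguments to variables, put
$$[\phi]_\rho=\{E\subseteq A\mid\langle A,\to,E\rangle\models\phi[\rho]\}.$$
The assignment $\rho\{b/x\}$ sends $x$ to $b$ and otherwise equals $\rho$. The next definition restates those of [9, §7.1] in this notation.

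**Definition 6.** Let $\Omega$ be a class of AAFs. A formula $\exists x\phi$ is *$\Omega$-finitary* if, for every $F\in\Omega$ and every $\rho$, the set
$$S=\{b\in A\mid [\phi]_{\rho\{b/x\}}\not\subseteq[\forall x\phi]_\rho\}$$
is finite. Thus $b\in S$ iff there is some $E$ for which $b$ satisfies $\phi$ but not every argument does.

The fragment $FS(\Omega)$ is generated from the quantifier-free formulas by prefixing $\forall x$, and by prefixing $\exists x$ when the result is $\Omega$-finitary. A semantics $\varepsilon_\sigma$ is *$FS(\Omega)$-definable* if there is a set $\Sigma$ of sentences of $FS(\Omega)$ such that, for every $F\in\Omega$,
$$\varepsilon_\sigma(F)=\{E\subseteq A\mid\langle A,\to,E\rangle\models\Sigma\}.$$

**Lemma 3.** *Arbitrary intersections and finite unions of local families are local.*

*Proof.* A family is local iff every non-member $E$ has a *witness*: a finite set on which no member agrees with $E$. For an intersection, use a witness for one family that omits $E$. For a finite union, take one witness for each family and form their union. ∎

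**Lemma 4.** *If $F\in\Omega$ and $\psi\in FS(\Omega)$, then $[\psi]_\rho$ is local for every $\rho$.*

*Proof.* We use induction on $\psi$. If $\psi$ is quantifier-free, then membership of $E$ in $[\psi]_\rho$ depends only on which of the finitely many values of its variables lie in $E$. So $[\psi]_\rho$ is local.

For the quantifiers, with $S$ the finite set from Definition 6, we have
$$[\forall x\phi]_\rho=\bigcap_{b\in A}[\phi]_{\rho\{b/x\}},\qquad [\exists x\phi]_\rho=[\forall x\phi]_\rho\cup\bigcup_{b\in S}[\phi]_{\rho\{b/x\}}.$$
The second identity holds because $A\neq\emptyset$ and each $[\phi]_{\rho\{b/x\}}$ with $b\notin S$ is contained in $[\forall x\phi]_\rho$. Both families are local by the induction hypothesis and Lemma 3. ∎

**Theorem 4** ([9, Theorems 19 and 20]). *Let $\Omega$ be any class of AAFs, let $\varepsilon_\sigma$ be $FS(\Omega)$-definable, and let $F\in\Omega$.*

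*a. $\varepsilon_\sigma(F)$ is closed under reduced meets.*

*b. If $F$ is finitary, then $\varepsilon_\sigma(F)\neq\emptyset$ iff $\varepsilon^\eta_{rr\sigma}(F)\ne\emptyset$.*

*Proof.* For any $\rho$, we have $\varepsilon_\sigma(F)=\bigcap_{\psi\in\Sigma}[\psi]_\rho$. This family is local by Lemmas 3 and 4. Now (a) follows from the first half of Proposition 1, and (b) from Theorem 1. ∎

## 5. Summary and discussion

The table compares what the proofs use.

| Result in [9] | Used in [9] | Used here |
|---|---|---|
| Theorem 4 (concrete existence) | Zorn's lemma, the ultrafilter theorem, five lemmas on reduced meets | Lemma 1, Theorem 1 |
| Theorem 2 (existence from closure) | Zorn's lemma, an ultrafilter for each chain of ranges | Proposition 1, Theorem 1 |
| Theorem 19 (closure from definability) | ultraproducts, Łoś's theorem, a transfer lemma | Lemmas 3 and 4, first half of Proposition 1 |
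| Theorem 20 (existence from definability) | Theorems 2 and 19 of [9] | Lemmas 3 and 4, Theorem 1 |

Theorem 1 uses finitariness only once, to make $\{a\}\cup a^-$ finite. It uses the axiom of choice only to well-order $A$. Hence Theorems 1, 2 and 4(b) are provable without choice when $A$ is well-orderable, in particular when it is countable.

For arbitrary $A$, the well-ordering theorem cannot be replaced by a weaker principle, because Theorem 1 implies the axiom of choice. To see this, let $A$ be the union of a nonempty collection of pairwise disjoint nonempty sets, with no attacks, so that $R(X)=X$. The subsets of $A$ that meet each of these sets at most once form a nonempty local family. A range-maximal member meets each of them exactly once.
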